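# When Can Random Reshuffling Cancel the Noise of SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for stochastic gradient descent (SGD) with random shuffling are proved on specially built problems. We ask how well the method can do on the *easiest* problem. Consider a strongly convex average of $n$ smooth convex functions with condition number $\kappa$, and suppose that the functions have no common minimizer. We show that the answer changes exactly at $\kappa=n$. If $\kappa<n$, then on every such problem, random reshuffling with any sufficiently small constant step size has error $\Omega(1/nk^3)$ after $k$ epochs. This holds in any dimension and needs no second derivatives. The bound is attained by the equal-curvature quadratics that Safran and Shamir introduced as a hard example, so these are in fact a best case. If $\kappa=n$, the noise can cancel completely: we give a problem with arbitrarily large gradient variance on which the same algorithm converges linearly to the exact minimizer. For single shuffling, we prove that the worst-case rate $1/nk^2$ is the rate on every problem with strongly convex components.

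## 1 Introduction

Let

$$F(x)=\frac1n\sum_{i=1}^n f_i(x)$$

be a strongly convex function on a Euclidean space, with minimizer $x^*$. We minimize it by steps $x:=x-\eta\nabla f_i(x)$ with a constant step size $\eta$. The steps are grouped into $k$ epochs, each of which uses every index once, and $x_t$ denotes the iterate after epoch $t$. We consider two ways to choose the order:

- *Random reshuffling* draws an independent uniform permutation for each epoch.
- *Single shuffling* draws one uniform permutation and keeps it.

The gradients $\nabla f_i(x^*)$ sum to zero, so their first-order effects cancel at the end of an epoch. Safran and Shamir [14] showed that the cancellation can be imperfect. On the functions $\frac\lambda2x^2\pm Gx$, they proved that the error is $\Omega(1/nk^3)$ under random reshuffling and $\Omega(1/nk^2)$ under single shuffling. A second construction, with unequal curvatures, adds a term $1/(nk)^2$ to the first bound.

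The worst case is by now well understood. For random reshuffling it is $1/nk^2$ on general smooth problems [12, 2, 7], and $1/(nk)^2+1/nk^3$ when $F$ is quadratic [12, 1] or has a Lipschitz Hessian [6]. The role of the condition number is studied in [15, 2]. As the survey [4] stresses, each of these lower bounds concerns an explicitly constructed instance. They leave open whether the noise cancels much better on other problems, or even cancels exactly. This is the question we study.

Earlier results about individual problems rely on expansions around $x^*$. They include the asymptotics of averaged iterates under second-order smoothness [5], and steady-state formulas for linearized models [16, 3]. A one-epoch variance of order $\eta^4$ is established for a two-component example in [10]. Closest to our analysis, Mishchenko, Khaled and Richtárik [7] introduce a "shuffling variance" and estimate it from both sides when every $f_i$ is strongly convex. They use it to bound the error from above. Finally, exponential convergence without a common minimizer is known in one dimension for permutations tailored to the problem [13], whereas ours are uniformly random.

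Our results, summarized in Table 1, are the following. Here $\kappa$ is the ratio of the smoothness of the components to the strong convexity of $F$.

- In Sec. 3, we prove an $\Omega(1/nk^3)$ lower bound for the last iterate of random reshuffling on *every* problem with $\kappa<n$.
- In Sec. 4, we show that this threshold is exact. For each $n\ge2$ there is a problem with $\kappa=n$ and no common minimizer on which random reshuffling converges linearly.
- In Sec. 5, we prove an $\Omega(1/nk^2)$ lower bound for single shuffling on every problem with strongly convex components. It matches the known upper bound in $n$ and $k$, including the logarithms.
- In Sec. 6, we verify that equal-curvature quadratics attain the bound of Sec. 3.

| | Random reshuffling | Single shuffling |
|---|---|---|
| Hardest problem | $1/nk^2$ [12, 7] | $1/nk^2$ [14, 7] |
| Hardest, Lipschitz Hessian | $1/(nk)^2+1/nk^3$ [14, 6] | $1/nk^2$ [14, 7] |
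| Easiest, $\kappa<n$ | $\boldsymbol{1/nk^3}$ | $\boldsymbol{1/nk^2}$ (strongly convex $f_i$) |
| Easiest, $\kappa=n$ | **at most** $\boldsymbol{e^{-k/15}}$ | |

*Table 1: Error with a tuned constant step size, among problems with no common minimizer. New results are in bold. Logarithms and problem parameters are omitted; the theorems give the ranges of $\eta$ and $k$.*

## 2 Preliminaries

We write $|x|$ for the Euclidean norm. For a random vector $X$, we write $\|X\|=(\mathbb E|X|^2)^{1/2}$ and $\operatorname{Var}(X)=\|X-\mathbb EX\|^2$.

**Assumption 1.** *We have $n\ge2$. Each $f_i$ is convex with an $L$-Lipschitz gradient, $F$ is $\lambda$-strongly convex, and*

$$G^2:=\frac1n\sum_{i=1}^n|\nabla f_i(x^*)|^2>0 .$$

Throughout, we use the notation

$$\kappa=\frac L\lambda,\qquad \tau=\eta Ln,\qquad V=\frac{G^2}{\kappa^2L^2n},\qquad D=|x_0-x^*|,\qquad R=\frac{LD\sqrt n\,k}{G}.$$

**Remark 1 (Noise level).** $G^2$ is the actual variance at the optimum, not an upper bound on it. The case $G=0$ must be excluded, since both methods then converge linearly [7].

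**Remark 2 (Error measure).** We state our bounds for $\mathbb E|x_k-x^*|^2$. Multiplying a lower bound by $\lambda/2$ gives a lower bound on $\mathbb E[F(x_k)-F(x^*)]$.

**Remark 3 (Scope).** As in [14], we study constant step sizes and the iterates at the ends of epochs, which is where the cancellation occurs. We make no claim about averaged iterates or varying step sizes. We have not optimized numerical constants.

## 3 SGD with Random Reshuffling

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\varepsilon$, with the following property. Consider any problem satisfying Assumption 1 with $\kappa\le(1-\varepsilon)n$. For any $x_0$, any $k\ge1$ and any $0<\eta\le c\lambda/L^2$, random reshuffling satisfies*

$$\mathbb E|x_k-x^*|^2\ \ge\ c\,V\min\{k\tau^4,\ \tau^3,\ \tau\}.\tag{1}$$

*If moreover $1\le\log R\le k$, then for all these step sizes,*

$$\mathbb E|x_k-x^*|^2\ \ge\ c\,\frac{G^2}{\kappa^2L^2}\cdot\frac{\log^3R}{nk^3}.\tag{2}$$

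The constant is polynomial in $\varepsilon$, and is universal when $n\ge2\kappa$. The range of step sizes contains the customary range $\eta\le c/(Ln)$. For bounded $\kappa$ it extends to a constant multiple of $1/L$. Larger step sizes are not covered.

A Taylor expansion cannot prove the theorem, because the curvature may vary at every scale. Moreover, the iterate carries information about which components have already been used. The remaining components could therefore be flat exactly where the algorithm evaluates them.

Our proof, in Sec. 7.1, runs an epoch backwards from a proposed endpoint. It then correlates the resulting starting point with a linear statistic of the permutation. The statistic is chosen so that convexity determines the sign of the correlation, and the condition $\kappa<n$ keeps the correlation away from zero. Hence the starting point must depend on the permutation. In the actual algorithm it does not.

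## 4 Exact Cancellation at $\kappa=n$

The condition on $\kappa$ in Thm. 1 cannot be weakened. On the space $\mathcal X=\{x\in\mathbb R^n:\sum_ix^{(i)}=0\}$, define

$$f_i(x)=\mu x^{(i)}+\frac\lambda2\sum_{j=1}^n\big(x^{(j)}-x^{(i)}\big)_+^2,\qquad \mu=G\sqrt{\frac n{n-1}},\tag{3}$$

where $s_+=\max\{s,0\}$.

**Theorem 2.** *For any $n\ge2$ and $G,\lambda>0$, the functions (3) satisfy Assumption 1 with $L=n\lambda$ and $F(x)=\frac\lambda2|x|^2$. For any $x_0$ and any $0<\eta\le1/L$, random reshuffling satisfies*

$$\mathbb E|x_k-x^*|^2\ \le\ \Big(1-\frac{\eta\lambda n}{15}\Big)^kD^2 .$$

The proof appears in Sec. 7.2. With $\eta=1/L$, the error is at most $e^{-k/15}D^2$, however large $G$ is. In the middle of an epoch the iterate still travels a distance of order $\eta G\sqrt n$. But an epoch that starts at $x^*$ returns to $x^*$ under every one of the $n!$ orders.

**Remark 4 (No quadratic example exists).** Suppose that the $f_i$ are quadratic with Hessians $H_i$, that $\eta<1/L$, and that every order fixes $x^*$. Gradient steps are injective, so the first two steps of an epoch must commute at $x^*$. This means $H_i\nabla f_j(x^*)=H_j\nabla f_i(x^*)$ for all $i,j$. Summing over $i$ gives $\nabla f_j(x^*)=0$.

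**Remark 5 (An exponential gap between the two methods).** Take $n=2$ in (3), and let $s=x^{(1)}-x^{(2)}$. An epoch in the order $(1,2)$ maps $s\ge0$ to $s-2\eta\lambda(s-\eta\mu)_+$. If $s_0>0$ and this order is repeated, then

$$s_k\ge\max\big\{(1-2\eta\lambda)^ks_0,\ \min\{s_0,\eta\mu\}\big\}.$$

So single shuffling has error $\Omega(1/k^2)$, uniformly over $\eta\le1/L$, while random reshuffling converges linearly. The separation in [14] is polynomial.

## 5 SGD with a Single Shuffling

**Theorem 3.** *Under Assumption 1, single shuffling satisfies the following.*

*(a) Let $\kappa\le(1-\varepsilon)n$ and $\eta\le c\lambda/L^2$, where $c>0$ depends only on $\varepsilon$. For any $x_0$ and any integers $t\ge0$ and $1\le q\le1+1/\tau$,*

$$\mathbb E|x_t-x^*|^2+\mathbb E|x_{t+q}-x^*|^2\ \ge\ c\,q^2V\min\{\tau^4,\tau\}.$$

*(b) Suppose instead that each $f_i$ is $\lambda$-strongly convex and that $D>0$. There is $k_0$, depending only on $\kappa$ and $LD/G$, such that for all $k\ge k_0\log n$ and all $0<\eta\le1/L$,*

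$$\mathbb E|x_k-x^*|^2\ge\frac{G^2}{128}\min\Big\{\eta^2n,\frac\eta L\Big\}\qquad\text{and}\qquad \mathbb E|x_k-x^*|^2\ge c'\,\frac{G^2}{L^2}\cdot\frac{\log^2R}{nk^2},$$

*where $c'>0$ is universal.*

The proof appears in Sec. 7.3. Taking $q=\lceil1/\tau\rceil$ in part (a) shows that the error is infinitely often of order at least $V\min\{\tau^2,\tau\}$.

Part (b) determines the rate of the last iterate on each problem. Under its assumptions, Theorem 1 and Proposition 1 of [7] give, for both methods and all $\eta\le1/L$,

$$\mathbb E|x_k-x^*|^2\le(1-\eta\lambda)^{nk}D^2+\tfrac12\kappa\eta^2nG^2 .$$

At $\eta=2\log R/(\lambda nk)$, this is within a factor $O(\kappa^3)$ of our lower bound. In particular, on each such problem the tuned error of random reshuffling is at most $O(\kappa^3)$ times that of single shuffling.

## 6 Tight Upper Bounds for Equal-Curvature Quadratics

The next result is a direct computation, of the kind carried out in [14].

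**Theorem 4.** *Let $f_i(x)=\frac12\langle x,Hx\rangle+\langle g_i,x\rangle$, where $\lambda I\preceq H\preceq LI$, $\sum_ig_i=0$ and $Hg_i=\lambda g_i$. Let $Hx_0=Lx_0$ and $\eta\le1/L$. Then random reshuffling satisfies*

$$\mathbb E|x_k-x^*|^2\le e^{-2\tau k}D^2+Vk\tau^4 .$$

*If $L=\lambda$, the last term can be replaced by $3V\min\{k\tau^4,\tau^3,\tau\}$.*

The proof appears in Sec. 7.4. For the functions $\frac\lambda2x^2\pm Gx$ started at $x^*$, all three regimes of (1) are thus attained. Choosing $\tau=\log(\kappa R\sqrt k)/k$ for large $k$ shows that the dependence of (2) on $n,k,G,L$ and $\lambda$ is optimal up to logarithms. When $\kappa=1$ and $LD/G$ is fixed, the power of the logarithm is optimal too.

## 7 Proofs

We translate so that $x^*=0$, and set

$$g_i=\nabla f_i(0),\qquad \phi_i(x)=f_i(x)-f_i(0)-\langle g_i,x\rangle,\qquad h_i=\nabla\phi_i .$$

Then $\sum_ig_i=0$, $\phi_i\ge0$, and $\frac1n\sum_i\phi_i(x)\ge\frac\lambda2|x|^2$. Define

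$$\Gamma_i(x,y)=\phi_i(x)-\phi_i(y)+\frac1{2L}|h_i(x)-h_i(y)|^2 .$$

A standard inequality for smooth convex functions [9, Thm. 2.1.5] gives

$$\langle h_i(x),x-y\rangle\ge\Gamma_i(x,y),\qquad\text{and in particular}\qquad |h_i(y)|^2\le2L\phi_i(y).\tag{4}$$

Let $T_i(x)=x-\eta\nabla f_i(x)$. For a uniform permutation $\sigma$, let $\Phi_\sigma=T_{\sigma(n)}\circ\dots\circ T_{\sigma(1)}$ be the epoch map, and let $\xi=\Phi_\sigma(0)$. Elementary facts about these maps are collected in Appendix B.

### 7.1 Proof of Thm. 1

The main step is to show that an epoch cannot land accurately on a prescribed point near the optimum, wherever it starts.

**Proposition 1.** *Let $\kappa\le(1-\varepsilon)n$. There are $\delta\in(0,1/100]$ and $c_1>0$, depending only on $\varepsilon$, such that the following holds for $\eta\le c_1\lambda/L^2$.*

*(a) If $\tau>\delta$, then $\|\Phi_\sigma(x)\|^2\ge c_1V\tau$ for every $x$.*

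*(b) If $\tau\le\delta$, there is $\rho>0$ such that $\rho^2\ge c_1V\tau^2$, $\|\xi\|\le2\tau\rho$, and*

$$\|\Phi_\sigma(x)-y\|^2\ge c_1V\tau^4\qquad\text{for every } x \text{ and every } |y|\le\delta\rho .$$

We first deduce the theorem. If $\tau>\delta$, then (1) follows from part (a) by conditioning on $x_{k-1}$. If $\tau\le\delta$ and $\|x_k\|>\delta\rho/4$, it follows from $\rho^2\ge c_1V\tau^3$. So assume that $\tau\le\delta$ and $\|x_k\|\le\delta\rho/4$.

By Lemma 3, $\Phi_\sigma-\mathrm{id}$ is $\tau$-Lipschitz. Hence $\|x_{t+1}-x_t\|\le\tau(2\rho+\|x_t\|)$, and so

$$(1-\tau)(\|x_t\|+2\rho)\le\|x_{t+1}\|+2\rho .$$

Let $q=\min\{k,\lceil\delta/(10\tau)\rceil\}$. For $k-q<t\le k$, we obtain

$$\|x_t\|\le\frac{(2+\delta/4)\rho}{1-\delta/10}-2\rho\le\frac{\delta\rho}2 .$$

Write $\bar\Phi(x)=\mathbb E\Phi_\sigma(x)$, so that $\mathbb E[x_t\mid x_{t-1}]=\bar\Phi(x_{t-1})$. By the inequalities of Jensen and Markov, $|\bar\Phi(x_{t-1})|\le\delta\rho$ with probability at least $3/4$. On this event, part (b) with $y=\bar\Phi(x_{t-1})$ gives $\operatorname{Var}(x_t\mid x_{t-1})\ge c_1V\tau^4$.

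We also have $|\bar\Phi(x)-\bar\Phi(x')|\ge(1-\tau)|x-x'|$. Applying this to two independent copies of $x_{t-1}$ and using the law of total variance,

$$\operatorname{Var}(x_t)\ge\tfrac34c_1V\tau^4+(1-\tau)^2\operatorname{Var}(x_{t-1}).$$

Since $(1-\tau)^{2(q-1)}\ge2/3$, it follows that $\operatorname{Var}(x_k)\ge c_1qV\tau^4/2$. This proves (1).

For (2), let $\tau_*=\log R/(4k)$, so that $\tau_*\le1/4$ and $k\tau_*\ge1/4$. If $\tau\ge\tau_*$, the minimum in (1) is at least $\tau_*^3/4$. If $\tau<\tau_*$, apply Lemma 4 and $R\ge\frac16\log^3R$. ∎

#### 7.1.1 Proof of Proposition 1

**Windows.** We number the steps of the epoch from its end:

$$a_j=\sigma(n+1-j),\qquad A_j=\{a_1,\dots,a_j\},\qquad w_j=\eta\sum_{i\in A_j}g_i .$$

We examine the last $m$ steps, with weights $\beta_0,\dots,\beta_m$ of one of two kinds:

- *Full window:* $m=n$ and $\beta_j=n/(n+1)$.
- *Short window:* $2^{17}\kappa\le m\le n/2$ and $\beta_j=(1-j/m)^2$.

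**The statistic.** Put $B_j=\beta_j\,j(n-j)/n$ and

$$Z=\sum_{j=1}^m(B_j-B_{j-1})\,g_{a_j}.$$

Since $B_0=B_m=0$, we have $\mathbb E[Z\mid A_m]=0$.

Let $\mathcal G_j$ be the $\sigma$-field generated by $A_{j-1}$ and $a_j$. Given $\mathcal G_j$, the mean of $\eta g_{a_l}$ is $w_{j-1}/(j-1)$ for $l<j$, and $-w_j/(n-j)$ for $l>j$. Substituting $w_{j-1}=w_j-\eta g_{a_j}$, we find

$$\eta\,\mathbb E[Z\mid\mathcal G_j]=\gamma_jw_j-\nu_j\,\eta g_{a_j},\tag{5}$$

where

$$\gamma_j=\frac{(n-j+1)\beta_{j-1}+j\beta_j}{n},\qquad \nu_j=\frac jn\Big((n-j)(\beta_{j-1}-\beta_j)+\beta_{j-1}\Big).$$

For the full window, $\gamma_j=1$ and $\nu_j=j/(n+1)$. For a short window,

$$\beta_{j-1}/2\le\gamma_j\le2\beta_{j-1},\qquad 0\le\nu_j\le3\sqrt{\beta_{j-1}} .\tag{6}$$

In both cases $\gamma_j\le2$, and $\gamma_j\le4\gamma_l$ whenever $l\le j$. Also, $B_j-B_{j-1}=\beta_{j-1}(n-j+1)/n-\nu_j$ lies in $[-3,1]$. Lemma 2 therefore gives $\|Z\|\le5G\sqrt m$.

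For a short window, let $\theta_j=\nu_j/\gamma_j$. For the full window, let $\theta_j$ be a $\mathrm{Beta}(j,n+1-j)$ random variable independent of $\sigma$. In both cases $\mathbb E\theta_j=\nu_j/\gamma_j$. Set $b_j=\theta_j\eta g_{a_j}$. For random sequences indexed by $j$, write

$$\mathbb E_\gamma X_j=\frac1m\sum_{j=1}^m\gamma_j\,\mathbb EX_j,\qquad \|X\|_\gamma^2=\mathbb E_\gamma|X_j|^2 .$$

Finally, define

$$S=\mathbb E_\gamma\,\phi_{a_j}(w_j),\qquad S'=\mathbb E_\gamma\,\phi_{a_j}(b_j),\qquad \rho=\sqrt{S/L}.$$

Up to scaling, $S$ is an averaged form of the shuffling variance of [7]. The next lemma, proved in Appendix A, is where the threshold $\kappa=n$ arises.

**Lemma 1.** *Let $\kappa\le(1-\varepsilon)n$. There is $c_0\in(0,1]$, depending only on $\varepsilon$, such that for both kinds of window,*

$$S\ge c_0\lambda\eta^2G^2m,\qquad S'\le S,\qquad \mathbb E_\gamma\,\Gamma_{a_j}(w_j,b_j)\ge c_0S .$$

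Let $\delta=c_0/100$. If $\tau\le\delta$, we use the full window. Otherwise we take $m=\lfloor\delta/(2\eta L)\rfloor\le n/2$. Provided that $c_1\le2^{-19}\delta$, we then have $m\ge\delta/(4\eta L)\ge2^{17}\kappa$, so this is a short window. In both cases $\eta Lm\le\delta$.

**The backward path.** Fix $y$ with $|y|\le\delta\rho$. Define $y_0=y$ and $y_j=T_{a_j}^{-1}(y_{j-1})$; the inverses exist by Lemma 3. With $P_j=h_{a_j}(y_j)$, we have

$$y_j=w_j+e_j,\qquad e_j=y+\eta\sum_{l\le j}P_l .$$

The Cauchy–Schwarz inequality and the bounds on $\gamma_j$ give $\|e\|_\gamma\le\sqrt2|y|+2\eta m\|P\|_\gamma$. By (4), $\|P\|_\gamma\le\sqrt{2LS}+L\|e\|_\gamma$. Together these yield

$$\|e\|_\gamma\le5\delta\rho .$$

Let $\Delta_j=|h_{a_j}(w_j)-h_{a_j}(b_j)|$. Dropping the subscript $j$, we have

$$\langle P,w-b\rangle\ \ge\ \Gamma_a(w+e,b+e)\ \ge\ \Gamma_a(w,b)-3\Delta|e|-\tfrac L2|e|^2 .$$

The first inequality is (4). The second combines the three estimates

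$$\phi_a(w+e)\ge\phi_a(w)+\langle h_a(w),e\rangle,\qquad \phi_a(b+e)\le\phi_a(b)+\langle h_a(b),e\rangle+\tfrac L2|e|^2,$$

$$|h_a(w+e)-h_a(b+e)|^2\ge\Delta^2-4L\Delta|e| .$$

By (4) and Lemma 1, $\|\Delta\|_\gamma^2\le4L(S+S')\le8LS$. Under $\mathbb E_\gamma$, the two error terms therefore contribute at most $(15\sqrt8\,\delta+13\delta^2)S\le c_0S/2$. Using (5) and Lemma 1, we conclude that

$$\eta\sum_{j=1}^m\mathbb E\big\langle P_j,\mathbb E[Z\mid\mathcal G_j]\big\rangle=m\,\mathbb E_\gamma\langle P_j,w_j-b_j\rangle\ \ge\ \frac{c_0mS}2 .\tag{7}$$

**From correlation to variance.** Let $v=\|y_m-\mathbb E[y_m\mid A_m]\|$. We bound the left side of (7) in terms of $v$.

The point $T_{a_{j+1}}\circ\dots\circ T_{a_m}(\mathbb E[y_m\mid A_m])$ is within $v$ of $y_j$ in $\|\cdot\|$, since the maps $T_i$ are nonexpansive. This point is determined by $\mathcal G_j$ and $a_{j+1},\dots,a_m$. Given $\mathcal G_j$, these later indices are independent of $y_j$. Hence $\|y_j-\mathbb E[y_j\mid\mathcal G_j]\|\le v$. Since $a_j$ is $\mathcal G_j$-measurable and $h_{a_j}$ is $L$-Lipschitz,

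$$\|P_j-\mathbb E[P_j\mid\mathcal G_j]\|\le Lv .$$

Next, $y+w_m$ is determined by $A_m$, and $\mathbb E[Z\mid A_m]=0$. Thus

$$\eta\sum_{j=1}^m\mathbb E\langle P_j,Z\rangle=\mathbb E\big\langle y_m-\mathbb E[y_m\mid A_m],Z\big\rangle\le v\|Z\| .$$

The $j$-th expectation here differs from the one in (7) by $\mathbb E\langle P_j-\mathbb E[P_j\mid\mathcal G_j],Z\rangle$. So the left side of (7) is at most $(1+\eta Lm)v\|Z\|\le6vG\sqrt m$. By Lemma 1,

$$v\ \ge\ \frac{c_0\sqrt m\,S}{12G}\ \ge\ \frac{c_0^2}{12}\,\lambda G\eta^2m^{3/2}.$$

**The actual epoch.** Run an epoch from $x$, and let $z$ be the iterate $m$ steps before its end. The same $m$ steps send $z$ to $\Phi_\sigma(x)$ and $y_m$ to $y$. By Lemma 3,

$$|z-y_m|\le(1-\eta L)^{-m}|\Phi_\sigma(x)-y|\le2|\Phi_\sigma(x)-y| .$$

The point $z$ is determined by $\sigma(1),\dots,\sigma(n-m)$. Given these indices, the mean of $y_m$ is $\mathbb E[y_m\mid A_m]$. Hence $\|z-y_m\|\ge v$, and

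$$\|\Phi_\sigma(x)-y\|^2\ \ge\ \frac{c_0^4}{576}\,\lambda^2G^2\eta^4m^3 .$$

For the full window, $\lambda^2G^2\eta^4m^3=V\tau^4$. For the short window, it is at least $(\delta/4)^3V\tau$. This proves part (a) and the last claim of part (b).

**The remaining claims of (b).** Lemma 1 gives $\rho^2\ge c_0\lambda\eta^2G^2n/L\ge c_0V\tau^2$.

To bound $\xi$, run an epoch from $0$. Let $Q_j$ be the value of $h_{a_j}$ at the point where $f_{a_j}$ is evaluated. That point equals $w_j-\eta\sum_{l>j}Q_l$, and $\xi=-\eta\sum_jQ_j$. By (4),

$$\sum_j\|Q_j\|\le n\sqrt{2LS}+\tau\sum_j\|Q_j\| .$$

Therefore $\|\xi\|\le\sqrt2\,\tau\rho/(1-\tau)\le2\tau\rho$. ∎

### 7.2 Proof of Thm. 2

On $\mathcal X$, the linear part of $f_i$ has gradient $g_i=\mu(\mathbf e_i-\frac1n\mathbf 1)$, whose norm is $G$. The remaining part is $\phi_i(x)=\frac\lambda2|(M_ix)_+|^2$, where $M_i$ is the incidence matrix of a star on $n$ vertices. The largest eigenvalue of $M_i^\top M_i$ is $n$. So $f_i$ is convex, with an $n\lambda$-Lipschitz gradient. Summing over $i$ gives

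$$F(x)=\frac\lambda{2n}\sum_{i<j}\big(x^{(i)}-x^{(j)}\big)^2=\frac\lambda2|x|^2 .$$

Let $z_0=x,z_1,\dots,z_n$ be the iterates of one epoch, and let $u_j=-\eta\sum_{l\le j}g_{\sigma(l)}$. These are the reference points of [7], and $u_0=u_n=0$.

The coordinates of $u_{j-1}$ at the unused indices are equal to each other, and are the largest ones. So for $i=\sigma(j)$, both $\phi_i$ and $h_i$ vanish at $u_{j-1}$. We have $z_j-u_j=z_{j-1}-u_{j-1}-\eta h_i(z_{j-1})$. Expanding the square and using (4) and $\eta\le1/L$,

$$|z_j-u_j|^2\le|z_{j-1}-u_{j-1}|^2-2\eta\,\phi_{\sigma(j)}(z_{j-1}).\tag{8}$$

A step on $f_i$ from a point $z$ applies the same scalar map to every coordinate other than $i$, namely

$$s\mapsto s+\eta\mu/n-\eta\lambda(s-z^{(i)})_+ .$$

Its slope is at least $1-1/n$. So as long as two indices are both unused, the difference of their coordinates keeps its sign, and keeps at least a fraction $(1-1/n)^{n-1}\ge1/e$ of its size. It follows that

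$$\sum_{j=1}^n\phi_{\sigma(j)}(z_{j-1})\ \ge\ \frac\lambda{2e^2}\sum_{j<l}\big(x^{(\sigma(l))}-x^{(\sigma(j))}\big)_+^2 .$$

Each pair of indices appears in either order with probability $1/2$, so the last sum has expectation $\frac n2|x|^2$. Summing (8) gives

$$\mathbb E|\Phi_\sigma(x)|^2\le\Big(1-\frac{\eta\lambda n}{2e^2}\Big)|x|^2 .$$

Since $2e^2<15$ and the permutations are independent, the theorem follows. ∎

### 7.3 Proof of Thm. 3

**Part (a).** Since $\Phi_\sigma$ is nonexpansive, $|\Phi_\sigma^s(0)|\le s|\xi|$. Since $\Phi_\sigma-\mathrm{id}$ is $\tau$-Lipschitz,

$$|\Phi_\sigma^q(0)-q\xi|\le\tau\sum_{s<q}s|\xi|\le\frac q2|\xi| .$$

Also, $|x_{t+q}-\Phi_\sigma^q(0)|\le|x_t|$. Hence $|x_t|+|x_{t+q}|\ge q|\xi|/2$. Proposition 1 with $x=y=0$ gives $\|\xi\|^2\ge c_1V\min\{\tau^4,\tau\}$, which proves the claim.

**Part (b).** Let $K=LD/G$ and $N=nk$, and set

$$m=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lceil\frac1{4\eta L}\Big\rceil\Big\},\qquad r=\eta G\sqrt{\frac{m(n-m)}{n-1}} .$$

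Then $r^2\ge\eta^2G^2m/2\ge\frac18G^2\min\{\eta^2n,\eta/L\}$. For the first bound it suffices to show that $\|x_k\|\ge r/4$. Suppose that this fails.

*Rotating the permutation.* Let $z_s$ be the iterate after $s$ individual steps, with $\sigma$ extended periodically. Let $z_s'$ be the run from $x_0$ with the rotated order $\sigma(\cdot+m)$. Both $z_N$ and $z'_N$ have the law of $x_k$.

By Lemmas 2 and 3, the point $T_{\sigma(m)}\circ\dots\circ T_{\sigma(1)}(0)$ has $\|\cdot\|$-norm at least $r-\eta L(m-1)r\ge3r/4$. By nonexpansiveness, $\|z_{N+m}\|\ge3r/4-\|z_N\|>r/2$.

The sequences $z_{s+m}$ and $z'_s$ are updated by the same maps, and each of these is a $(1-\eta\lambda)$-contraction. So for $0\le s\le N$,

$$r/4<\|z_{N+m}-z_N'\|\le e^{-\eta\lambda(N-s)}\|z_{s+m}-z_s'\| .\tag{9}$$

At $s=0$, nonexpansiveness gives $\|z_m-x_0\|\le\eta m(G+LD)\le\sqrt n(1+K)r$. Then (9) implies

$$\tau\le\frac{\kappa\log(4\sqrt n(1+K))}k .$$

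By choosing $k_0$ large, we may therefore assume that $\tau$ is below any prescribed positive function of $\kappa$ and $K$. In particular $\tau\le1/2$. Then $m=\lfloor n/2\rfloor$ and $\eta G\sqrt n/3\le r\le\eta G\sqrt n$.

*Comparison with gradient descent.* Let $\bar z_0=x_0$ and $\bar z_{s+1}=\bar z_s-\eta\nabla F(\bar z_s)$. Define

$$E_s=\eta\sum_{l<s}\big(\nabla f_{\sigma(l+1)}(\bar z_l)-\nabla F(\bar z_l)\big).$$

By Lemma 2, an incomplete epoch contributes at most $\eta\sqrt{2n}(G+LD)$ to $\|E_s\|$.

In the complete epoch starting at step $tn$, we may subtract the same summands evaluated at $\bar z_{tn}$, since those add up to zero. During this epoch, $|\bar z_l-\bar z_{tn}|\le\tau De^{-t\tau/\kappa}$. By Lemma 2, the epoch contributes at most $\eta\sqrt{2n}\,L\tau De^{-t\tau/\kappa}$. Summing over the epochs,

$$\sup_s\|E_s\|\le\eta\sqrt{2n}\,G(1+K+2\kappa K).$$

Let $d_s=z_s+E_s-\bar z_s$ and $i=\sigma(s+1)$. Then

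$$d_{s+1}=T_i(z_s+E_s)-T_i(\bar z_s)+\eta\big(\nabla f_i(z_s+E_s)-\nabla f_i(z_s)\big),$$

so $|d_{s+1}|\le(1-\eta\lambda)|d_s|+\eta L|E_s|$. Hence there is $M\ge1$, depending only on $\kappa$ and $K$, such that

$$\|z_s-\bar z_s\|\le(\kappa+1)\sup_l\|E_l\|\le Mr\qquad\text{for all }s .$$

The same bound holds for $z_s'$. In particular, $|\bar z_N|\le2Mr$.

*The contradiction.* Let $\ell=\lceil\log(12M)/(\eta\lambda)\rceil$ and $s=\max\{0,N-\ell\}$. Then

$$|\bar z_s|\le(1-\eta L)^{-\ell}|\bar z_N|\le M'r,$$

where $M'$ depends only on $\kappa$ and $K$. If $s=0$, this gives $K\le M'\tau$, which is false for small $\tau$. Otherwise $N-s=\ell$, and for small $\tau$,

$$\|z_{s+m}-z'_s\|\le2Mr+|\bar z_{s+m}-\bar z_s|\le2Mr+\tau M'r\le3Mr .$$

The right side of (9) is then at most $r/4$, a contradiction. This proves the first bound.

For the second, enlarge $k_0$ so that $1\le\log R\le k$. The first bound equals $G^2\min\{\tau^2,\tau\}/(128L^2n)$, which suffices when $\tau\ge\log R/(4k)$. For smaller $\tau$, apply Lemma 4 and $R\ge\frac12\log^2R$. ∎

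### 7.4 Proof of Thm. 4

Here $\Phi_\sigma(x)=(I-\eta H)^nx+\xi$, where $\xi=-\eta\sum_j(1-\eta\lambda)^{n-j}g_{\sigma(j)}$ has mean zero. By independence of the epochs,

$$\mathbb E|x_k|^2=(1-\eta L)^{2nk}D^2+\|\xi\|^2\sum_{t<k}(1-\eta\lambda)^{2nt}.$$

Lemma 3, applied on the $\lambda$-eigenspace of $H$, gives $\|\xi\|^2\le\lambda^2G^2\eta^4n^3=V\tau^4$. This proves the first claim.

If $L=\lambda$, Lemma 2 also gives $\|\xi\|^2\le2\eta G^2/\lambda=2V\tau$, and the geometric sum is at most $\min\{k,1+1/(2\tau)\}$. Use the first bound on $\|\xi\|$ for $\tau\le1$, and the second for $\tau>1$. ∎

## Appendix A: Proof of Lemma 1

Let $p_j=\mathbb E\phi_{a_j}(w_j)$. We relate $p_j$ to the growth of $F$ by moving a single index, in the spirit of the couplings in [8, 6].

For $1\le j<n$, split $\sum_i\phi_i(w_j)$ according to whether $i\in A_j$. Strong convexity and Lemma 2 give

$$\frac{\lambda\eta^2G^2}2\cdot\frac{j(n-j)}{n-1}\ \le\ \frac jn\,p_j+\frac{n-j}n\,\mathbb E\phi_{a_{j+1}}\big(w_{j+1}-\eta g_{a_{j+1}}\big).$$

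By smoothness and (4), for any $s>0$,

$$\phi_i(x+d)\le\Big(\sqrt{\phi_i(x)}+\sqrt{L/2}\,|d|\Big)^2\le\Big(1+\frac1s\Big)\phi_i(x)+(1+s)\frac L2|d|^2 .$$

Combining the two inequalities,

$$p_j+\Big(1+\frac1s\Big)p_{j+1}\ \ge\ \frac{\lambda\eta^2G^2(n-j)}2\Big(\frac j{n-1}-(1+s)\frac\kappa n\Big).\tag{10}$$

### A.1 The short window

Take $s=1$ and $m/4\le j\le m/2$. There are at least $m/8$ such indices, and for each of them the right side of (10) is at least $\lambda\eta^2G^2m/32$. By (6), $\gamma_j\ge1/8$ for all $j\le m/2+1$. Summing (10) over these indices gives

$$S\ge\lambda\eta^2G^2m/6144 .$$

By (6) again, $\gamma_j\theta_j^2=\nu_j^2/\gamma_j\le18$. Since $\phi_i(x)\le\frac L2|x|^2$, we get $S'\le9L\eta^2G^2$. This is at most $S/2$, because $m\ge2^{17}\kappa$. Finally,

$$\mathbb E_\gamma\Gamma_{a_j}(w_j,b_j)\ge S-S'\ge S/2 .$$

### A.2 The full window

**The bound on $S$.** Take $s=\varepsilon/2$, so that $(1+s)\kappa/n\le1-\varepsilon/2$. Let $J=1+\lfloor\varepsilon(n-1)/4\rfloor$, which is at least $\varepsilon n/8$. For $n-j=1,\dots,J$, the last factor in (10) is at least $\varepsilon/4$. Summing over these $j$ gives $\frac4\varepsilon nS\ge\lambda\eta^2G^2\varepsilon J^2/16$. Hence

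$$S\ \ge\ \frac{\varepsilon^4}{4096}\lambda\eta^2G^2n\ \ge\ \frac{\varepsilon^4}{4096}L\eta^2G^2 .\tag{11}$$

**A reflection symmetry.** For this window, $\mathbb E_\gamma$ is an ordinary expectation in which $j$ is uniform on $\{1,\dots,n\}$. We write it as $\mathbb E$ and drop the subscript $j$.

The pair $(j,\theta)$ has joint density $\binom{n-1}{j-1}\theta^{j-1}(1-\theta)^{n-j}$. So $\theta$ is uniform on $[0,1]$, and given $\theta$, the variable $j-1$ is $\mathrm{Binomial}(n-1,\theta)$. This representation of a random order is familiar from the Shapley value [11].

The index $a$ is independent of $(j,\theta)$, and $\mathbb E[w\mid a,j,\theta]=\frac{n-j}{n-1}\eta g_a$. Therefore

$$b':=\mathbb E[w\mid a,\theta]=(1-\theta)\eta g_a,\qquad\text{whereas}\qquad b=\theta\eta g_a .$$

Thus $(a,b)$ and $(a,b')$ have the same law, and $\mathbb E\phi_a(b')=S'$. The statistic $Z$ was chosen to produce this symmetry.

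Apply (4) to the pair $(b',w)$ and take expectations. The inner product has mean zero, so

$$S-S'\ \ge\ \frac1{2L}\mathbb E|h_a(w)-h_a(b')|^2\ \ge\ 0 .$$

This proves $S'\le S$. Since $\mathbb E\Gamma_a(w,b)=S-S'+\frac1{2L}\mathbb E|h_a(w)-h_a(b)|^2$, it also gives

$$\mathbb E\Gamma_a(w,b)\ \ge\ \max\Big\{S-S',\ \frac1{4L}\mathbb E|h_a(b)-h_a(b')|^2\Big\}.\tag{12}$$

**A one-dimensional estimate.** If $S'\le S/2$, the first term in (12) finishes the proof. Otherwise we use the second.

For an index $i$ with $g_i\ne0$, define

$$\psi_i(\theta)=\phi_i(\theta\eta g_i),\qquad \Lambda_i=L\eta^2|g_i|^2,\qquad r_i=\psi_i'(1).$$

The derivative $\psi_i'$ is nondecreasing and $\Lambda_i$-Lipschitz, with $\psi_i'(0)=0$. So $r_i\le\Lambda_i$, and $\psi_i\le r_i$ on $[0,1]$. For $\theta\le r_i/(4\Lambda_i)$,

$$\eta|g_i|\cdot\big|h_i((1-\theta)\eta g_i)-h_i(\theta\eta g_i)\big|\ \ge\ \psi_i'(1-\theta)-\psi_i'(\theta)\ \ge\ r_i-2\Lambda_i\theta\ \ge\ \frac{r_i}2 .$$

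Integrate over these $\theta$ and apply Hölder's inequality. With sums over the indices where $g_i\ne0$, we obtain

$$\frac1{4L}\mathbb E|h_a(b)-h_a(b')|^2\ \ge\ \frac1{64n}\sum_i\frac{r_i^3}{\Lambda_i^2}\ \ge\ \frac{\big(\frac1n\sum_ir_i\big)^3}{64\,(L\eta^2G^2)^2}\ \ge\ \frac{S'^3}{64\,(L\eta^2G^2)^2}.$$

By $S'>S/2$ and (11), this is at least $2^{-33}\varepsilon^8S$. The lemma follows with $c_0=2^{-33}\varepsilon^8$. ∎

## Appendix B: Technical Lemmas

**Lemma 2.** *Let $u_{ij}$ be deterministic vectors with $\sum_{i=1}^nu_{ij}=0$ for each $j$ in a subset of $\{1,\dots,n\}$. With sums over $j$ in that subset,*

$$\Big\|\sum_ju_{\sigma(j),j}\Big\|^2=\frac1{n-1}\sum_{i,j}|u_{ij}|^2-\frac1{n(n-1)}\sum_i\Big|\sum_ju_{ij}\Big|^2\le2\sum_j\|u_{\sigma(j),j}\|^2 .$$

*In particular, $\|\sum_{l\le j}g_{\sigma(l)}\|^2=G^2j(n-j)/(n-1)$.*

*Proof.* This is the classical variance formula for a permutation statistic. For $j\ne l$, the zero-sum condition gives

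$$\mathbb E\langle u_{\sigma(j),j},u_{\sigma(l),l}\rangle=-\frac1{n(n-1)}\sum_i\langle u_{ij},u_{il}\rangle .$$

Now expand the square. ∎

**Lemma 3.** *Let $\eta\le1/L$. Then*

$$(1-\eta L)|x-y|\le|T_i(x)-T_i(y)|\le|x-y|,$$

*and $T_i$ is a bijection if $\eta<1/L$. The map $\Phi_\sigma-\mathrm{id}$ is $\tau$-Lipschitz. With $u_j=-\eta\sum_{l\le j}g_{\sigma(l)}$,*

$$|T_{\sigma(j)}\circ\dots\circ T_{\sigma(1)}(0)-u_j|\le\eta L\sum_{l<j}|u_l| .$$

*In particular, $\|\xi\|\le\tau\eta G\sqrt n$.*

*Proof.* Nonexpansiveness follows from co-coercivity of $\nabla f_i$. The lower bound and the bijectivity hold because $\eta\nabla f_i$ is $\eta L$-Lipschitz. The map $\Phi_\sigma-\mathrm{id}$ is a sum of $n$ terms, each an $\eta L$-Lipschitz map composed with a nonexpansive one.

Let $d_j$ be the difference in the last display of the lemma. With $i=\sigma(j+1)$, we have $d_{j+1}=d_j-\eta h_i(d_j+u_j)$. The map $\mathrm{id}-\eta h_i$ is nonexpansive and fixes $0$, so $|d_{j+1}|\le|d_j|+\eta L|u_j|$. The bound on $\xi$ follows from $u_n=0$ and Lemma 2. ∎

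**Lemma 4.** *If $1\le\log R\le k$ and $\tau k\le\frac14\log R$, then both methods satisfy*

$$\mathbb E|x_k|^2\ \ge\ \frac{D^2}{4R}=\frac{RG^2}{4L^2nk^2}.$$

*Proof.* Let $x_k^\circ$ be the run from $0$ with the same permutations. Since $\tau\le1/4$, Lemma 3 gives

$$|x_k-x_k^\circ|\ge(1-\eta L)^{nk}D\ge e^{-2\tau k}D\ge D/\sqrt R .$$

The same lemma gives

$$\|x_k^\circ\|\le k\|\xi\|\le\frac{(\tau k)^2D}R\le\frac{D\log^2R}{16R}\le\frac D{2\sqrt R}.$$

The triangle inequality completes the proof. ∎
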